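# Safe Consensus of Sampled First-Order Agents with Time-Varying Unknown Control Directions: A Necessary and Sufficient Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nussbaum-type consensus protocols usually assume constant control directions, and their transients can be severe. This paper determines how the unknown directions may vary if consensus is to be *safe*, that is, reached almost surely and with uniformly bounded expected overshoot. The agents are sampled integrators of any dimension. Their gain matrices follow unknown sequences, fixed in advance, from a compact shift-invariant class. First, in the absence of disturbances, safe consensus is shown to be possible if and only if the class carries no *blind law*, a probability law under which some component of the response to every input has conditional mean zero. For scalar gains whose magnitudes range over a positive compact interval, this means that at least one finite pattern of signs never occurs. Necessity holds even for centralized control. Sufficiency is attained on every fixed digraph with a spanning tree by one randomized protocol. It uses only relative measurements and a common clock, and its expected overshoot tends to zero with a design parameter. Furthermore, for a known class satisfying the condition and a connected undirected graph, convergence can be made exponential and robust to bounded disturbances and noise, in mean square. Finally, unconstrained signs are shown to permit consensus, but never safely, while unconstrained planar rotations do not permit it at all.

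## 1. Introduction

In the consensus problem, the agents of a network must agree on a state using local information. Standard protocols require each agent to know the direction in which its input acts. This knowledge can be missing because of poor calibration, and it can become outdated after a fault or a change of configuration.

The classical remedy for unknown control directions (UCDs) is the oscillating gain of Nussbaum [1]. Chen *et al.* [2] brought it to networks with identical directions. Partially known directions were treated in [3], and gains with different frequencies were introduced in [4] for non-identical ones. Nonlinear PI protocols cover switching graphs [5]. Two questions about this line of work motivate the present paper.

On the one hand, the search for the correct signs can produce large inputs and excursions, known as control shock. Saturated gains were proposed against it in [6]. Qiao *et al.* [7], our starting point, combined saturation with different frequencies and set the goal of safe consensus under arbitrary UCDs. Their evidence for a smaller shock is numerical. It leaves open how much shock is inherent in the problem.

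On the other hand, "arbitrary" there means arbitrary but constant. The time-varying Nussbaum theory of [8] also keeps the signs fixed. Extremum seeking tolerates varying or switching directions [9]–[11] and can limit overshoot [12], but it needs a dither that is fast relative to the variation. A controller with a given sampling period has no such freedom. At the opposite extreme, Ranade and Sahai [13] characterized stabilizability of one scalar plant whose gains are i.i.d. with a known distribution. To our knowledge, no exact condition is available for uncertain gain sequences with memory.

This paper answers both questions for sampled first-order agents. The main contributions are as follows.

(i) Without disturbances, on a fixed digraph with a spanning tree, safe consensus over a compact shift-invariant class of gain sequences is possible exactly when the class carries no blind law. The best worst-case expected overshoot is then zero. Otherwise it is infinite for generic initial states (Theorem 4.3). For scalar gains bounded away from zero, a constraint as weak as "the sign never reverses a hundred times in a row" suffices.

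(ii) One protocol works on every class on which any protocol works (Theorem 4.2). It needs a common clock and private random numbers, but no labels, no communication, and no knowledge of the class, the graph or the gain bounds.

(iii) On connected undirected graphs, each known class satisfying the condition admits exponential and robust mean-square consensus, given a bound on the number of neighbors. If consecutive gains are positively correlated, a linear protocol with one step of memory suffices (Theorem 4.5).

Section 2 formulates the problem. Section 3 develops the condition and proves its necessity. Section 4 designs the protocols, Section 5 gives examples, and Section 6 concludes.

## 2. Preliminaries and Problem Formulation

### 2.1 Graph Theory

There are $N\ge2$ agents with states $x_i\in\mathbb R^d$ and fixed weights $a_{ij}\ge0$, where $a_{ii}=0$. Agent $j$ is a neighbor of $i$ if $a_{ij}>0$. With $D_i=\sum_ja_{ij}$, put
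$$e_i=\frac1{D_i}\sum_ja_{ij}(x_i-x_j),$$
and $e_i=0$ if $D_i=0$. We write $e=\mathcal Lx$. The graph has a spanning tree if the agents can be numbered so that every $i\ge2$ has a neighbor $j<i$. The symbol $|\cdot|$ denotes the Euclidean norm and its induced matrix norm.

For a connected undirected graph, let $\langle x,z\rangle=\sum_iD_ix_i^Tz_i$, with norm $\|\cdot\|$, and let
$$V(x)=\langle x,\mathcal Lx\rangle=\tfrac12\sum_{i,j}a_{ij}|x_i-x_j|^2 .$$
It is standard that $\mathcal L$ is self-adjoint with spectrum in $[0,2]$. If $\lambda_2$ is its smallest positive eigenvalue, then
$$\lambda_2V(x)\le\|\mathcal Lx\|^2\le2V(x),\qquad V(x)\le2\|x\|^2. \tag{1}$$

### 2.2 Direction Classes

A *direction class* is a nonempty set $\Sigma$ of sequences $B=(B(k))_{k\ge0}$ of real $d\times m$ matrices that is compact in the product topology and is mapped into itself by the left shift. Its members are therefore uniformly bounded.

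**Definition 1.** A Borel probability measure $\mu$ on $\Sigma$ is *blind* in the direction of a unit vector $v\in\mathbb R^d$ if
$$E_\mu\big[v^TB(k)\,\big|\,B(0)w_0,\dots,B(k-1)w_{k-1}\big]=0 \tag{2}$$
for all $k\ge0$ and all $w_0,\dots,w_{k-1}\in\mathbb R^m$. The class is *predictable* if it carries no law that is blind in any direction.

For $d=m=1$, a blind law is the law of a martingale difference sequence. The general form reflects the fact that one input reveals only one vector $B(j)w_j$.

### 2.3 Problem Formulation

The agents and their measurements are
$$x_i(k+1)=x_i(k)+B_i(k)u_i(k)+f_i(k),\qquad y_i(k)=e_i(k)+\xi_i(k). \tag{3}$$
The gain sequences $B_i$ are unknown and may differ between agents. They do not depend on the random numbers used by the protocol. The disturbances $f_i$ and the noises $\xi_i$ are zero except in Sections 4.2 and 5.1.

A *protocol* computes $u(k)$ as a Borel function of $x(0),\dots,x(k)$ and a random seed. Our impossibility results cover all protocols. In our constructions, every agent runs the same rule, using only $k$, its own measurements and private random numbers.

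Define the spread and the overshoot by
$$S(k)=\max_{i,j}|x_i(k)-x_j(k)|,\qquad \mathcal O=\sup_{i,k}\operatorname{dist}\big(x_i(k),\operatorname{conv}\{x_1(0),\dots,x_N(0)\}\big).$$

**Definition 2.** A protocol *reaches consensus* on $\Sigma$ if $S(k)\to0$ almost surely for every initial state and all $B_1,\dots,B_N\in\Sigma$. It reaches *safe consensus* if, in addition, $\sup_{B_1,\dots,B_N\in\Sigma}E\,\mathcal O<\infty$ for every initial state.

**Remark 1.** The agents of [2], [7] have the form $\dot x_i=\varrho_i\bar u_i+\psi_i^T\theta_i$. Holding $\bar u_i=u_i(k)/\Delta t$ over sampling intervals of length $\Delta t$ gives (3). Here $B_i(k)$ is the mean of $\varrho_i$ over the interval, and $f_i(k)$ is the integral of the drift.

## 3. Blind Laws and Probing Strategies

Condition (2) involves only inputs fixed in advance. The first lemma shows that feedback reveals no more.

**Lemma 3.1.** *Let $\mu$ be blind in direction $v$. Let $Y_j=B(j)\pi_j(Y_0,\dots,Y_{j-1})$ with Borel maps $\pi_j$. Then $E_\mu[v^TB(k)\mid Y_0,\dots,Y_{k-1}]=0$ for all $k$.*

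*Proof.* See Appendix A. ∎

We next show how a predictable class can be exploited. A *test* $\tau$ consists of an integer $l\ge0$, vectors $w_0,\dots,w_l\in\mathbb R^m$ and $t_0,\dots,t_{l-1}\in\mathbb R^d$, and a phase $\vartheta\in\mathbb R$.

To execute $\tau$ with *stake* $s>0$, an agent applies the probes $sw_0,\dots,sw_{l-1}$ and records the resulting increments $sZ_0,\dots,sZ_{l-1}$ of its measurement. It then applies $s\cos(\vartheta+\sum_{j<l}t_j^TZ_j)\,w_l$. If the agent has neighbors and they are all at rest, the increments of $y_i$ equal those of $x_i$. Its total displacement is then $sG_\tau(B)$, where $B$ is its gain sequence counted from the start of the test, and
$$G_\tau(B)=\sum_{j<l}B(j)w_j+F_\tau(B),\qquad F_\tau(B)=\cos\Big(\vartheta+\sum_{j<l}t_j^TB(j)w_j\Big)B(l)w_l .$$

A *strategy* consists of:

- an integer $T\ge1$ and a rational $g\in(0,\frac12]$;
- a finite nonempty ordered set of rational points of $\mathbb R^d$;
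- for each point, a finite nonempty list of tests with rational parameters, $l<T$, and all $|w_j|\le1$.

There are countably many strategies.

To play a *round* toward a unit vector $v$, the agent takes the first point nearest to $v$ and draws a test uniformly from its list. It executes the test and rests until $T$ steps have passed. A round toward $r\ne0$ means a round toward $r/|r|$, and for $r=0$ a fixed unit vector is used. Every input in a round has norm at most $s$.

Let $\bar G_v$ be the average of $G_\tau$ over the list selected by $v$. The strategy is *valid* for $\Sigma$ if
$$v^T\bar G_v(B)\ge g\qquad\text{for all unit vectors } v \text{ and all } B\in\Sigma. \tag{4}$$
By shift invariance, (4) applies to rounds started at any time.

**Lemma 3.2.** *Every predictable class has a valid strategy.*

*Proof.* Fix a unit vector $v$, and let $\mathcal H\subset C(\Sigma)$ be the span of all functions $v^TF_\tau$. Suppose that $\mathcal H$ misses the open convex cone of strictly positive functions. By the Hahn–Banach and Riesz theorems, some probability measure $\mu$ on $\Sigma$ annihilates $\mathcal H$. Fix $l$ and $w_0,\dots,w_l$, and consider the signed measure
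$$A\mapsto E_\mu\big[v^TB(l)w_l\,\mathbf 1\{(B(j)w_j)_{j<l}\in A\}\big].$$
Taking $\vartheta=0$ and $\vartheta=-\pi/2$ shows that its Fourier transform vanishes. Hence the measure vanishes and $\mu$ is blind, a contradiction.

So $\mathcal H$ contains a strictly positive function. Since $F_\tau$ is linear in its last vector $w_l$, the coefficients can be absorbed into these vectors. After a common positive rescaling, we have a finite list of tests with $|w_l|<1$ over which the average of $v^TF_\tau$ is positive. By compactness, this average has a positive minimum on $\Sigma$.

Replacing $(w_j,t_j)$ by $(\kappa w_j,t_j/\kappa)$ for $j<l$ leaves $F_\tau$ unchanged. For small $\kappa>0$, it makes $|w_j|<1$ and $G_\tau-F_\tau$ uniformly small. A further small perturbation makes all parameters rational. The average $\bar G$ of $G_\tau$ over the resulting list satisfies $\min_\Sigma v^T\bar G>0$. As $\bar G$ is bounded, a positive lower bound persists for all unit vectors in a neighborhood of $v$.

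Cover the unit sphere by finitely many such neighborhoods, with Lebesgue number $\lambda$. Choose finitely many rational points such that every unit vector is within $\lambda/4$ of one of them. The unit vectors within $\lambda/4$ of a given point lie in a single neighborhood, whose list we attach to that point. Then (4) holds for a small rational $g$, and we take $T$ larger than every $l$ used. ∎

**Remark 2.** The separation step is the one behind the fundamental theorem of asset pricing, where the absence of a martingale law yields an arbitrage; see [14] for a model-free version. Here the gains are only partially observed, and the payoff is a vector that must be steered. Betting against a missing pattern in a binary sequence is also classical [15].

The next lemma makes predictability explicit in two main cases.

**Lemma 3.3.** *(i) Let $d=m=1$ and $0<\varrho_{\min}\le\varrho_{\max}$, and let $X$ be a nonempty closed shift-invariant set of sign sequences. The class*
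$$\{B:\ \operatorname{sgn}B\in X,\ \ \varrho_{\min}\le|B(k)|\le\varrho_{\max}\text{ for all }k\}$$
*is predictable if and only if some finite sign pattern occurs in no member of $X$.*

*(ii) For any $d$ and $m$, a direction class is predictable if there are $T\ge1$ and $\gamma>0$ such that its members satisfy*
$$\sum_{j=k}^{k+T-1}v^TB(j+1)B(j)^Tv\ge\gamma|v|^2\qquad\text{for all } k \text{ and } v. \tag{5}$$

*Proof.* (i) If every pattern occurs, shift invariance makes $X$ dense, so $X$ contains every sign sequence. Independent fair signs with magnitude $\varrho_{\min}$ then form a blind law. Conversely, under a blind law, $B(k)$ is nonzero and has mean zero given $B(0),\dots,B(k-1)$. Both signs therefore have positive conditional probability, and every pattern occurs.

(ii) A law blind in direction $v$ gives $E[(v^TB(j+1)w)(v^TB(j)w)]=0$ for every $w$. Summing over an orthonormal basis of $\mathbb R^m$ and over $j$ contradicts (5). ∎

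Part (i) covers constant signs. It also covers signs with at most $N_0+\chi n$ reversals in any $n$ consecutive steps, for every $N_0\ge0$ and $0\le\chi<1$. Part (ii) covers bounded constant matrices with $BB^T\succeq\gamma I$, with no definiteness assumption on $B$ itself.

**Theorem 3.4.** *Let $B_1,\dots,B_N$ be drawn independently from laws that are blind in a common direction $v$, and suppose the numbers $v^Tx_i(0)$ are not all equal. Then every protocol with $S(k)\to0$ almost surely has $E\,\mathcal O=\infty$. In particular, safe consensus is impossible on a class that is not predictable.*

*Proof.* Suppose $E\,\mathcal O<\infty$. Fix $i$, and condition on the seed and on the gains of all other agents. By induction, the states up to time $k$, and hence $u_i(k)$, are Borel functions of $Y_j=B_i(j)u_i(j)$, $j<k$. Lemma 3.1 gives
$$E\big[v^TB_i(k)u_i(k)\,\mathbf 1\{|u_i(k)|\le M\}\big]=0\qquad\text{for every } M .$$
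Since $|B_i(k)u_i(k)|=|x_i(k+1)-x_i(k)|\le S(0)+2\mathcal O$, dominated convergence removes the indicator. Thus $E\,v^T(x_i(k)-x_j(k))$ is constant in $k$ for all $i,j$. It also tends to zero, because $S(k)\to0$ and $S(k)\le S(0)+2\mathcal O$. This contradicts the assumption on $x(0)$.

For the last claim, draw all gains from one blind law on $\Sigma$ and apply Fubini's theorem. ∎

## 4. Control Design for Multi-Agent Systems with Time-Varying Unknown Control Directions

### 4.1 A Universal Safe Protocol on Directed Graphs

Fix $\varepsilon\in(0,1]$ and an enumeration $\mathcal K_1,\mathcal K_2,\dots$ of all strategies. Put $q_n=\lceil n^2/\varepsilon\rceil$, and divide time into epochs $n=1,2,\dots$ of $q_n^5$ steps.

**Protocol 1.** In epoch $n$, agent $i$ acts as follows, and applies zero input whenever no other input is specified.

1. It becomes *active* with probability $\varepsilon/n$.
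2. If active, it stores its first measurement $\bar e=y_i$ and draws the strategy $\mathcal K_a$ with probability $2^{-a}$. Let $T$ and $g$ be the constants of that strategy. If $\bar e=0$ or $T>q_n$, it rests.
3. Otherwise, for $j=0,\dots,J-1$, where $J=\lfloor q_n^5/T\rfloor$, it uses its current measurement to compute
$$r_j=(1-jgq_n^{-5})\,\bar e-y_i .$$
If $|r_j|>|\bar e|/q_n$, it *quits* for the rest of the epoch. If not, it plays a round toward $r_j$ with stake $s=|\bar e|q_n^{-5}$.

**Remark 3.** Searching a countable family of controllers goes back to Mårtensson [17], and random activation to random-access networks [18]. Step 3 uses Blackwell's approachability argument [16] to follow a segment toward the neighbors' average. The quitting rule limits the harm done by a wrong strategy.

For the analysis, let $\beta\ge\sup_{i,k}|B_i(k)|$ and $\eta_n=(1+\beta)/q_n$. Let $S_n$ be the spread at the start of epoch $n$. Call an epoch *busy* if some agent is active. Call epoch $n$ an *$(i,h)$-step* if $i$ is the only active agent and it ends within $\eta_nS_n$ of $x_i-he_i$, evaluated at the start of the epoch. For $0\le h\le1$, this point lies in the convex hull of the states.

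**Lemma 4.1.** *Let the graph have a spanning tree. Consider any protocol with the above epochs and activations in which inactive agents rest. Assume that:*

*(a) almost surely, all but finitely many busy epochs are $(i,h)$-steps for some $i$ and some $h\in[0,\frac12]$;*

*(b) there are $h_0,c_0>0$ and $n_0$ such that, for $n\ge n_0$ and every $i$, epoch $n$ is an $(i,h)$-step with $h\in[h_0,\frac12]$ with probability at least $c_0$, given the past and given that it is busy.*

*Then, almost surely, $\sum_{n\text{ busy}}S_n<\infty$ and $S_n\to0$.*

*Proof.* Since $\sum_n\varepsilon/n=\infty$, there are almost surely infinitely many busy epochs. Number the agents as in Section 2.1, and split the busy epochs after $n_0$ into consecutive groups of $N-1$. Call a group *good* if it consists of steps of agents $2,\dots,N$, in this order, with $h\in[h_0,\frac12]$.

Each group is good with conditional probability at least $c_0^{N-1}$. By the strong law for bounded martingale differences, good groups almost surely have positive lower density.

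Let $a_0$ be the smallest positive value of $a_{ij}/D_i$, and let $\alpha=(h_0a_0)^{N-1}$. Consider a good group with initial spread $S$, and first ignore the errors $\eta_nS_n$. By induction on $i$, the new $x_i$ is a convex combination of the old states with weight at least $(h_0a_0)^{i-1}$ on $x_1$. The new spread is therefore at most $(1-\alpha)S$. Convex combinations do not amplify the errors, and $\eta_n\to0$. So every sufficiently late good group multiplies the spread by at most $1-\alpha/2$.

Every other late busy epoch multiplies the spread by at most $1+2\eta_n$, and $\prod_n(1+2\eta_n)<\infty$. Hence the spread decays exponentially along the busy epochs. It does not change in the other epochs. ∎

**Theorem 4.2.** *Apply Protocol 1 to system (3) with $f=\xi=0$.*

*(i) For every graph and all gain sequences bounded by $\beta$,*
$$E\,\mathcal O\le\tfrac12S(0)\Big(e^{4(1+\beta)\varepsilon+2\beta N^2\varepsilon^2}-1\Big),\qquad \sup_{i,k}|u_i(k)|\le\varepsilon\,\big(S(0)+2\mathcal O\big). \tag{6}$$

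*(ii) If the graph has a spanning tree and each $B_i$ belongs to some predictable class, then all states converge almost surely to a common point.*

*Proof.* (i) In epoch $n$, each input is at most $|\bar e|q_n^{-5}\le S_nq_n^{-5}$. This proves the input bound. It also shows that no agent moves more than $\beta S_n$ during the epoch.

Suppose that $i$ is the only active agent and starts at $\bar x_i$. If round $j$ is played, it begins at
$$\bar x_i-h_j\bar e-r_j,\qquad h_j=jgq_n^{-5}\in[0,\tfrac12],\qquad |r_j|\le|\bar e|/q_n .$$
During that round the agent moves at most $\beta Ts\le\beta|\bar e|/q_n$. It therefore stays within $\eta_nS_n$ of $\bar x_i-h_j\bar e$. In particular, the epoch is an $(i,h)$-step with $h\in[0,\frac12]$, whichever strategy was drawn.

Define the independent random variables
$$\zeta_n=\eta_n+\beta\,\mathbf 1\{\text{at least two agents are active in epoch } n\}.$$
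Throughout epoch $n$, all states stay within $\zeta_nS_n$ of their convex hull at the start of the epoch. Consequently $S_{n+1}\le(1+2\zeta_n)S_n$. Since a neighborhood of fixed radius of a convex set is convex,
$$\mathcal O\le\sum_n\zeta_nS_n\le\tfrac12S(0)\Big(\prod_n(1+2\zeta_n)-1\Big). \tag{7}$$
Moreover,
$$\sum_nE\zeta_n\le\sum_n\frac{(1+\beta)\varepsilon+\beta N^2\varepsilon^2/2}{n^2}\le2(1+\beta)\varepsilon+\beta N^2\varepsilon^2 .$$
Taking expectations in (7) gives (6).

(ii) By the Borel–Cantelli lemma, only finitely many epochs have two or more active agents. Together with part (i), this gives condition (a) of Lemma 4.1.

For condition (b), let $\mathcal K_a$ be valid for the class of agent $i$, as provided by Lemma 3.2. For large $n$, given that the epoch is busy, $i$ is the only active agent and draws $\mathcal K_a$ with probability at least $2^{-a}/(2N)$. Condition on this event. If $\bar e=0$, the epoch is an $(i,\frac12)$-step.

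Otherwise, let $sG$ be the displacement in round $j$. Then
$$r_{j+1}=r_j-s\big(g\bar e/|\bar e|+G\big),\qquad |G|\le\beta T .$$
By (4), $r_j^TE[G\mid\text{past}]\ge g|r_j|$. The cross term in $|r_{j+1}|^2$ thus has nonpositive conditional mean, and
$$E\big[|r_{j+1}|^2\mid\text{past}\big]\le|r_j|^2+s^2(1+\beta T)^2 .$$
Freeze $r_j$ when the agent quits. Since $r_0=0$, Markov's inequality bounds the probability of quitting by
$$Js^2(1+\beta T)^2q_n^2/|\bar e|^2\le(1+\beta T)^2q_n^{-3},$$
which is at most $\frac12$ for large $n$. If the agent does not quit, the epoch is an $(i,h_{J-1})$-step, and $h_{J-1}\ge g/(2T)$ for large $n$. Taking minima over the agents gives (b).

Hence $S_n\to0$ almost surely. From epoch $n$ on, all states remain within $\sum_{l\ge n}\zeta_lS_l$ of a set of diameter $S_n$. This sum tends to zero by (7), so the states converge to a common point. ∎

**Theorem 4.3.** *Let $\Sigma$ be a direction class, let the graph have a spanning tree, and let $f=\xi=0$. The following are equivalent:*

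*(a) $\Sigma$ is predictable;*

*(b) some protocol, possibly centralized and designed for $\Sigma$, reaches safe consensus on $\Sigma$;*

*(c) Protocol 1 reaches safe consensus on $\Sigma$ for every $\varepsilon\in(0,1]$.*

*Moreover, consider the infimum of $\sup_{B_1,\dots,B_N\in\Sigma}E\,\mathcal O$ over all protocols that reach consensus on $\Sigma$, with $\inf\emptyset=\infty$. If $\Sigma$ is predictable, it is zero for every initial state. Otherwise it is infinite for all initial states outside a proper linear subspace.*

*Proof.* Theorem 4.2 gives (a)⇒(c), the implication (c)⇒(b) is immediate, and Theorem 3.4 gives (b)⇒(a). For the last two claims, let $\varepsilon\to0$ in (6), and apply Theorem 3.4 outside the subspace $v^Tx_1=\dots=v^Tx_N$. ∎

### 4.2 Exponential and Robust Protocols on Undirected Graphs

Protocol 1 is slow, and its analysis uses exact measurements. Prior knowledge removes both drawbacks.

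In this subsection the graph is connected and undirected, and the inputs are scaled so that $|B_i(k)|\le1$. We assume $\|f(k)\|\le\delta$ and $\|\xi(k)\|\le\delta$. The values $f(k)$ and $\xi(k+1)$ may depend on the history up to and including $u(k)$. Let $E_k$ denote expectation given the history up to $y(k)$, and write $V(k)=V(x(k))$. With $B(k)=\operatorname{diag}(B_i(k))$,
$$y(k+1)-y(k)=\mathcal LB(k)u(k)+\omega(k),\qquad\|\omega(k)\|\le4\delta. \tag{8}$$

**Protocol 2.** Fix a strategy with constants $T$ and $g$, and a bound $\nu$ on the number of neighbors of any agent. Put $p=g/(2\nu(g+T))$. Every $T$ steps, each agent with $y_i\ne0$ plays, with probability $p$, a round toward $-y_i$ with stake $s_i=\varepsilon|y_i|$. Otherwise it rests.

**Protocol 3.** Let the $R_i(k)$ be independent and uniform on the $2md$ matrices of size $m\times d$ that have one entry $\pm1$ and all other entries zero. Set
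$$u_i(k)=\varepsilon R_i(k)y_i(k)-\tfrac14R_i(k-1)\big(y_i(k)-y_i(k-1)\big), \tag{9}$$
omitting the second term at $k=0$.

The second term correlates the response with the preceding probe, as in simultaneous perturbation methods [19] and extremum seeking [9].

**Lemma 4.4.** *Suppose there are $H\ge1$ and $c_1,C_1>0$ such that, for all small $\varepsilon$ and every multiple $k$ of $H$, with $e=e(k)$,*
$$\|u(j)\|\le C_1(\varepsilon\|e\|+\delta),\qquad k\le j<k+H, \tag{10}$$
$$\big\langle e,E_k[x(k+H)-x(k)]\big\rangle\le-c_1\varepsilon\|e\|^2+C_1\big(\varepsilon^2\|e\|^2+\delta\|e\|+\delta^2\big). \tag{11}$$
*Then there are $c,C>0$, depending only on $H,c_1,C_1$, such that for all small $\varepsilon$ and all $k$,*
$$EV(k)\le C\exp(-c\varepsilon\lambda_2k)V(0)+\frac{C\delta^2}{\varepsilon^2\lambda_2},\qquad\|u(k)\|\le C\big(\varepsilon\sqrt{V(k)}+\delta\big). \tag{12}$$
*If $\delta=0$, then for every $\lambda>1$,*
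$$P\Big(\sup_kV(k)>\lambda V(0)\Big)\le C\lambda^{-c/\varepsilon}. \tag{13}$$

*Proof.* Let $k$ be a multiple of $H$, and let $0\le j\le H$. By (10), $\|x(k+j)-x(k)\|\le H(C_1+1)(\varepsilon\|e\|+\delta)$. We use $V(x+z)=V(x)+2\langle\mathcal Lx,z\rangle+V(z)$, together with (1) and Young's inequality. For small $\varepsilon$ and a constant $C_2$, they give
$$E_kV(k+H)-V(k)\le-c_1\varepsilon\|e\|^2+C_2\delta^2/\varepsilon,$$
$$|V(k+j)-V(k)|\le C_2\big(\varepsilon\|e\|^2+\delta^2/\varepsilon\big).$$
Iterating the first inequality with $\|e\|^2\ge\lambda_2V(k)$, and using the second at intermediate times, gives the first bound in (12). For small $\varepsilon$, the displacement bound also gives $\|e\|\le2\|e(k+j)\|+C\delta$. With (10) and (1), this yields the second bound.

Now let $\delta=0$. If $V(k)=0$, the state remains at rest. Otherwise put $W=V(k+H)/V(k)-1$ and $Q=\|e\|^2/V(k)\le2$. Then $|W|\le C_2\varepsilon Q$ and $E_kW\le-c_1\varepsilon Q$. Take $b=c/\varepsilon$ with $c\le\min\{1/(2C_2),\,c_1/(2C_2^2)\}$. Since $|bW|\le1$,
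$$E_k(1+W)^b\le E_k\exp(bW)\le1-cc_1Q+c^2C_2^2Q^2\le1 .$$
Thus $V^b$, sampled at multiples of $H$, is a nonnegative supermartingale. Between these times, $V$ grows by a factor of at most $1+2C_2\varepsilon$, whose $b$th power is at most $\exp(1)$. The maximal inequality gives (13). ∎

**Theorem 4.5.** *Under the assumptions of this subsection, there are $\varepsilon_0,c,C>0$ such that (12), and (13) when $\delta=0$, hold for $0<\varepsilon\le\varepsilon_0$ in each of the following cases.*

*(i) All $B_i$ lie in a predictable class, and Protocol 2 uses a valid strategy for it. The constants depend only on the strategy and on $\nu$.*

*(ii) All $B_i$ satisfy (5), and Protocol 3 is used. The constants depend only on $T,\gamma,d,m$. The gains may also be random and independent of the $R_i(k)$, provided (5) holds after applying $E_k$ to its left side.*

*Proof.* We verify (10) and (11).

(i) Take $H=T$. Then (10) is immediate. Write $y_i=y_i(k)$, and define $z_i$ as follows:

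- $z_i=0$ if agent $i$ rests;
- $z_i=s_iG_\tau$ if it executes a test $\tau$ and none of its neighbors plays;
- $z_i$ is the sum of the terms $B_i(j)u_i(j)$ over the round otherwise.

In the second case, (8) changes the argument of the cosine by at most $C\sum_j|\omega_i(j)|/s_i$. It therefore changes the last input of the test by at most $C\sum_j|\omega_i(j)|$. Hence $\|x(k+T)-x(k)-z\|\le C\delta$.

Some neighbor of $i$ plays with probability at most $\nu p$, independently of the choices of $i$, and always $|z_i|\le Ts_i$. By (4),
$$y_i^TE_kz_i\le-p\varepsilon|y_i|^2\big((1-\nu p)g-\nu pT\big)=-\tfrac12pg\,\varepsilon|y_i|^2 .$$
Summing with weights $D_i$ and using $\|y-e\|\le\delta$ gives (11).

(ii) Let $\tilde u(k)$ be the second term of (9), including its sign, and let $R(k)=\operatorname{diag}(R_i(k))$. For $\varepsilon\le1/24$, we claim that
$$\|\tilde u(k)\|\le2\varepsilon\|y(k)\|+4\delta. \tag{14}$$
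This holds at $k=0$. If it holds at $k$, then (8) gives
$$\Delta:=\|y(k+1)-y(k)\|\le6\varepsilon\|y(k)\|+12\delta .$$
Since $\frac14+2\varepsilon\le\frac13$, it follows that
$$\|\tilde u(k+1)\|-2\varepsilon\|y(k+1)\|\le\big(\tfrac14+2\varepsilon\big)\Delta-2\varepsilon\|y(k)\|\le4\delta ,$$
which proves the claim.

Take $H=T\lceil12md/\gamma\rceil+1$. Iterating the bound on $\Delta$ gives
$$\|y(j)-e(k)\|\le C\big(\varepsilon\|e(k)\|+\delta\big),\qquad k\le j\le k+H. \tag{15}$$
Together with (14), this proves (10). Next,
$$x(k+H)-x(k)=\sum_{j=k}^{k+H-1}\big[\varepsilon B(j)R(j)y(j)+B(j)\tilde u(j)+f(j)\big].$$
The matrix $R(j)$ has mean zero and is independent of $y(j)$, $\tilde u(j)$ and the gains. So the first term has mean zero. For the second term, (8) gives
$$\tilde u(j+1)=-\tfrac14R(j)\Big[\mathcal LB(j)\big(\varepsilon R(j)y(j)+\tilde u(j)\big)+\omega(j)\Big].$$
For every $d\times m$ matrix $M$, a direct computation gives $E[R_iMR_i]=M^T/(md)$. The diagonal blocks of $\mathcal L$ are identities, and different agents draw independently. Averaging $B(j+1)\tilde u(j+1)$ over $R(j)$ therefore gives
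$$-\frac{\varepsilon}{4md}B(j+1)B(j)^Ty(j),$$
up to a term of norm at most $\delta$.

Replace $y(j)$ by $e=e(k)$ using (15), and sum over $k\le j\le k+H-2$. By (5), the tower property and the choice of $H$, these terms contribute at most $-3\varepsilon\|e\|^2$ to the left side of (11), up to errors of the allowed size. By (14), the remaining term $B(k)\tilde u(k)$ contributes at most $2\varepsilon\|e\|^2+C\delta\|e\|$. So (11) holds with $c_1=1$. ∎

**Remark 4.** None of these constants depends on $N$. The rate in (12) is proportional to $\lambda_2$, as for the standard Laplacian protocol with known directions. For the constant, non-identical directions of [7], scaled so that $\varrho_{\max}=1$, condition (5) holds with $T=1$ and $\gamma=\varrho_{\min}^2$. Without drift or noise, (13) then makes any fixed relative increase of $V$ exponentially unlikely in $1/\varepsilon$, uniformly over all $2^N$ sign patterns.

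## 5. Examples

### 5.1 Continuous-Time Agents with Persistent Reversals

Consider the agents of Remark 1 on a connected undirected graph, with bounded drift and no measurement noise. Let $\varrho_{\min}\le|\varrho_i(t)|\le1$, and let the reversals of each agent be at least $t_D$ apart. Put $T=\lceil3/\varrho_{\min}^2\rceil+2$, and choose $\Delta t<t_D/(T+1)$.

Any $T+1$ consecutive sampling intervals contain at most one reversal, which affects at most two products in (5). The sum in (5) is therefore at least $(T-2)\varrho_{\min}^2-2\ge1$ for $|v|=1$. Theorem 4.5(ii) applies with $\delta=O(\Delta t)$ and gives
$$\limsup_kEV(k)=O(\Delta t^2),\qquad\limsup_kE\|u(k)/\Delta t\|^2=O(1).$$
Any steady-state mean-square accuracy is thus attainable with a bounded steady-state mean-square input, although the directions may never settle. This is practical consensus. The exact cancellation of parametric drift obtained in [2] for constant directions is not claimed.

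### 5.2 Random Reversals

Consider scalar agents on a connected undirected graph, with constant magnitudes in $[\varrho_{\min},1]$ and independent uniform initial signs. Let each sign reverse independently with probability $\chi$ at every step.

For $\chi<\frac12$, Theorem 4.5(ii) applies with $T=1$ and $\gamma=\varrho_{\min}^2(1-2\chi)$. For $\chi>\frac12$, the same proof applies after changing the sign of the second term in (9). For $\chi=\frac12$, the laws are blind and Theorem 3.4 applies. So almost sure consensus with finite expected overshoot, from every initial state, is possible exactly when $\chi\ne\frac12$.

### 5.3 Unconstrained Directions

The last result separates safety from convergence. Part (i) is a worst-case network counterpart of the gap between logarithmic and moment stabilizability in [13].

**Proposition 5.1.** *(i) Let $\Sigma$ consist of all scalar sequences with $0<\varrho_{\min}\le|B(k)|\le\varrho_{\max}$. One protocol, using relative measurements and a common clock, reaches consensus on $\Sigma$ on every graph with a spanning tree. However, for every protocol that reaches consensus on $\Sigma$, every initial state with $S(0)>0$, and every $\lambda>1$, some gains in $\Sigma$ give*
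$$P\Big(\sup_kS(k)\ge\lambda S(0)\Big)\ge\frac1{2\lambda}.$$

*(ii) Let $d=m=2$, and let $\Sigma$ consist of all sequences of rotations. For every protocol and every initial state with $S(0)>0$, some gains in $\Sigma$ give $P(S(k)\to0)=0$.*

*Proof.* (i) Keep the epochs and activations of Protocol 1. An active agent with $\bar e\ne0$ now applies independent fair inputs $\pm|\bar e|/q_n$ until $M=y_i/\bar e\le\frac12$ or the epoch ends.

Suppose it is the only active agent and $q=q_n\ge2\varrho_{\max}$. Then $M$ is a nonnegative martingale started at 1, so $P(\max M\ge b)\le1/b$ for all $b>0$. Until it stops, its steps have size between $\varrho_{\min}/q$ and $\varrho_{\max}/q$. Optional stopping applied to $M^2$ bounds its expected exit time from $(\frac12,q)$ by $4q^4/\varrho_{\min}^2$. The agent therefore fails to stop within $q^5$ steps with probability at most $(1+4/\varrho_{\min}^2)/q$, which is summable in $n$.

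If it stops, the epoch is an $(i,\frac12)$-step. Both conditions of Lemma 4.1 follow, so $\sum_{n\text{ busy}}S_n<\infty$ and $S_n\to0$ almost surely. Within a late epoch, a sole active agent travels farther than a given $b>0$ with conditional probability at most $S_n/b$. By the conditional Borel–Cantelli lemma, this happens only finitely often. Hence $S(k)\to0$.

For the lower bound, use independent fair signs with constant magnitude. Choose $z=x_i-x_j$ with $z(0)=S(0)$. Its increments are conditionally symmetric. Let $\sigma$ be the first time that $|z|\ge\lambda S(0)$, and put $\Phi(z)=\min\{|z|,2\lambda S(0)\}$. For $|z|<\lambda S(0)$ and every $w$,
$$\tfrac12\big(\Phi(z+w)+\Phi(z-w)\big)\ge\Phi(z).$$
Indeed, this is convexity if neither term is truncated, and otherwise the left side is at least $\lambda S(0)$. So $\Phi(z(k\wedge\sigma))$ is a bounded submartingale, and it tends to zero on $\{\sigma=\infty\}$. Therefore $S(0)\le2\lambda S(0)P(\sigma<\infty)$. Some fixed choice of gains attains at least this average probability.

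(ii) Use independent uniform rotations, and choose $z=x_i-x_j$ with $z(0)\ne0$. Given the past and the length $\ell_k=|z(k+1)-z(k)|$, the increment has a uniform direction. Hence $z(k)\ne0$ almost surely. By Jensen's formula, the conditional mean of $\log|z(k+1)|$ is $\log\max\{|z(k)|,\ell_k\}\ge\log|z(k)|$.

Fix $k_0$ and condition on the past up to $k_0$. Freeze $z$ at the first $k\ge k_0$ with $|z(k)|>1$ or $\ell_k>1$, before that step is taken. The frozen process $\log|z|$ is a submartingale bounded above, so it has a finite limit. If $z(k)\to0$, then for some $k_0$ no freezing occurs and $\log|z|\to-\infty$. Thus $P(z(k)\to0)=0$, and Fubini's theorem gives the required gains. ∎

## 6. Conclusion

For disturbance-free sampled first-order agents on a fixed digraph with a spanning tree, safe consensus over a direction class is possible exactly when the class carries no blind law. In that case one distributed protocol makes the expected overshoot arbitrarily small. Otherwise, from generic initial states, even centralized control cannot reach consensus with a bounded worst-case expected overshoot. On connected undirected graphs, a known predictable class also permits exponential and robust consensus in mean square.

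The protocols assume a common clock and gains that do not react to their random numbers, and they do not preserve the average of the states. Higher-order agents, switching graphs and the optimal convergence rate of a given class remain open.

## Appendix A. Proof of Lemma 3.1

Fix $k$. For $0\le j\le k$, let $(H_j)$ be the statement that
$$E_\mu\big[v^TB(k)\,\big|\,Y_0,\dots,Y_{j-1},\,B(j)w_j,\dots,B(k-1)w_{k-1}\big]=0$$
for all fixed $w_j,\dots,w_{k-1}$. Then $(H_0)$ is (2), and $(H_k)$ is the assertion of the lemma.

Assume $(H_j)$ for some $j<k$. Fix $w_{j+1},\dots,w_{k-1}$ and $t_0,\dots,t_{k-1}\in\mathbb R^d$. For a Borel map $\pi$ with values in $\mathbb R^m$, put
$$I(\pi)=E_\mu\Big[v^TB(k)\exp\Big(\mathrm i\sum_{l<j}t_l^TY_l+\mathrm i\,t_j^TB(j)\pi(Y_0,\dots,Y_{j-1})+\mathrm i\sum_{j<l<k}t_l^TB(l)w_l\Big)\Big].$$

If $\pi$ takes finitely many values, split the expectation according to the value of $\pi(Y_0,\dots,Y_{j-1})$. Each part vanishes by $(H_j)$, applied with $w_j$ equal to that value. Hence $I(\pi)=0$.

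The map $\pi_j$ is a pointwise limit of finite-valued Borel maps. The integrand is bounded and depends continuously on the value of $\pi$, so dominated convergence gives $I(\pi_j)=0$.

As a function of $(t_0,\dots,t_{k-1})$, the quantity $I(\pi_j)$ is the Fourier transform of the finite vector measure
$$A\mapsto E_\mu\Big[v^TB(k)\,\mathbf 1\big\{\big(Y_0,\dots,Y_j,B(j+1)w_{j+1},\dots,B(k-1)w_{k-1}\big)\in A\big\}\Big].$$
This measure is therefore zero, which is $(H_{j+1})$. The lemma follows by induction. ∎
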